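# Hilbert's 17th Problem and Dual Estimates of Polylogarithmic Size for Polynomials with a Fixed Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the number $t$ of terms. We prove that every nonnegative polynomial with at most $t$ terms and degree at most $d$, in any number of variables, is a quotient of two sums of squares built from $(\log 2d)^{C(t)}$ monomials. These monomials are listed in advance from the exponents alone. The same bound holds in the Positivstellensatz for at most $t$ constraints involving $t$ monomials, on the set where all coordinates are nonzero. It follows that a quadratic problem of this size, with redundant constraints and stationarity equations, has no duality gap whenever the polynomial attains its minimum at a point with nonzero coordinates. A constant multiple of $\log d$ monomials can be necessary. The exponent $C(t)$ comes from a compactness argument and is not explicit.

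**Key words.** Dual estimates, fewnomials, sums of squares, Hilbert's 17th problem, semidefinite programming.

Put $\mathbb T^n=(\mathbb R\setminus\{0\})^n$ and consider the problem

$$f^*=\inf\{f_0(x):\ x\in\mathbb T^n,\ f_i(x)\ge 0,\ i=1,\dots,m\}.\tag{1}$$

The $f_i$ are real polynomials, and negative exponents are allowed. Throughout, all their exponent vectors lie in a set $A\subset\mathbb Z^n$ with $|A|\le t$, the coordinates of these vectors are at most $d\ge2$ in absolute value, and $m\le t$. Logarithms in size bounds are binary. A problem on all of $\mathbb R^n$ splits into at most $2^t$ problems of the form (1), according to which monomials vanish.

Shor [21] estimated the minimum $P^*$ of a polynomial $P$ by turning monomials into new variables, adding the redundant quadratic relations between them, and passing to the Lagrangian dual. He showed that this estimate is exact precisely when $P-P^*$ is a sum of squares. Otherwise Artin's theorem [1] supplies a multiplier that makes it one, and Shor pointed out that no way of finding the multiplier was known.

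There is also a difficulty of size. A polynomial with few terms is written down with about $\log d$ digits per exponent, but Shor's quadratic problem has a number of variables polynomial in $d$. By Khovanskii's theory [15], the topological complexity of (1) is bounded in terms of $t$ alone. We show that, up to a power of $\log d$, the same is true of the algebraic certificates. For fixed $t$, Artin's multiplier is then a solution of an explicit semidefinite program of size polynomial in the length of the input.

## 1. The Global Minimization Problem for a Fewnomial

For a finite set $B\subset\mathbb Z^n$, let $\Sigma(B)$ be the cone of sums of squares of polynomials with exponents in $B$. It is described by one positive semidefinite matrix of order $|B|$.

**THEOREM 1.** *For every $t$ there is a constant $C=C(t)$ with the following property. For every $n$ and every $A$ as above there is a set $B\subset\mathbb Z^n$ with $|B|\le(\log 2d)^C$ such that a polynomial $P$ with exponents in $A$ is nonnegative on $\mathbb T^n$ iff*

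$$P_0P=P_1\quad\text{for some } P_0,P_1\in\Sigma(B),\ P_0\ne0.\tag{2}$$

*For fixed $t$, the set $B$ is computed from $A$ in polynomial time.*

Thus $P=P_0P_1/P_0^2$ is a sum of polylogarithmically many squares of rational functions, whose numerators and denominators have polylogarithmically many terms. Multiplying (2) by the square of a monomial removes the negative exponents.

We first describe $B$. A unimodular monomial change of variables is a bijection of $\mathbb T^n$ and an automorphism of the ring of Laurent polynomials. The Hermite normal form gives, in polynomial time, such a change after which at most $t$ variables occur. It replaces $d$ by at most $d^{O_t(1)}$. So we may assume $n\le t$.

Let $Z_0$ consist of $0$, $1$ and the coordinates of the points of $A$. Let $Z_{k+1}$ consist of all numbers

$$a+b,\quad a-b,\quad ab,\quad \lfloor a/b\rfloor\ \ (b\neq0),\quad \lfloor a/2^i\rfloor\ \ (i\ge0),\qquad a,b\in Z_k .$$

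These sets increase, and the elements of $Z_k$ are at most $d^{2^k}$ in absolute value. Hence $|Z_{k+1}|\le4|Z_k|^2+|Z_k|(2^k\log d+2)$, and $|Z_k|$ is polylogarithmic in $d$ for fixed $k$ and $t$. We shall take $B=Z_k^n$, with $k$ depending only on $t$.

**EXAMPLE.** For $d=2^k$,

$$x^d-dx+d-1=\sum_{i=0}^{k-1}2^{k-1-i}\,(x^{2^i}-1)^2$$

(cf. [4]). Here repeated halving of the exponent suffices and no multiplier is needed. In several variables a multiplier cannot be avoided. Let $h=(\sum_i x_i)^2-4\sum_i x_ix_{i+1}$ be the Horn form in five cyclically ordered variables. For every even $d$, the polynomial $h(x_1^d,\dots,x_5^d)$ is nonnegative, has 15 terms, and is not a sum of squares [8, Example 3.4].

Theorem 1 will follow from its constrained version.

**THEOREM 2.** *For every $t$ there is a constant $C$, and for every $A$ a set $B$ of the size and computability stated in Theorem 1, such that the following holds for all $f_0,\dots,f_m$ as in (1). The polynomial $f_0$ is nonnegative on the feasible set of (1) iff*

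$$Sf_0=f_0^{2r}+S'\tag{3}$$

*for some $1\le r\le C$ and some $S,S'$ of the form $\sum_{I\subseteq\{1,\dots,m\}}s_I\prod_{i\in I}f_i$ with $s_I\in\Sigma(B)$.*

Taking $-1$ as the objective, we see that the constraints are inconsistent iff $-1$ itself has the latter form. Adjoining the constraint $\gamma-f_0\ge0$ therefore tests any proposed lower estimate $\gamma<f^*$ by one semidefinite program. In particular, for fixed $t$, rational coefficients and binary exponents, both nonnegativity and inconsistency reduce in polynomial time to exact semidefinite feasibility.

Let us compare this with earlier results. The known general bounds for Hilbert's 17th problem, such as that of Lombardi, Perrucci and Roy [17], bound degrees, and a degree bound leaves at least $d$ monomials available. Certificates based on the arithmetic-geometric mean inequality [9, 14, 18, 20] can be very short, but they reach all nonnegative polynomials only for special supports. In one variable, Averkov and Scheiderer [2] described the nonnegative polynomials with a given support by $O(d)$ matrix inequalities of size $O(t)$, and raised the multivariate problem. Polynomial-time feasibility tests are known for $n+2$ terms in fixed dimension [6].

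Bastani, Hillar, Popov and Rojas [4] observed that short sums of squares would reduce sparse problems to small semidefinite programs. They asked whether positive trinomials have such representations of polylogarithmic size. Theorem 1 gives representations of that size, with a multiplier, for every fixed number of terms and any number of variables.

The proof has three parts. Section 2 gives short certificates for two inequalities that compare powers with logarithms. Section 3 shows that an approximate logarithm on an ordered field can be replaced by a true one. Section 4 uses the two inequalities to construct such an approximate logarithm.

## 2. Two Inequalities with Short Certificates

**LEMMA 1.** *For an integer $b\ge1$ we have $y^b-1-b(y-1)=s+ys'$, where $s,s'$ are sums of squares of polynomials with exponents of the form $\lfloor b/2^i\rfloor+h$, $i\ge0$, $h\in\{0,1\}$.*

*Proof.* Call the left side $g_b$. Then $g_1=0$, and

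$$g_{2a}=2g_a+(y^a-1)^2,\qquad g_{2a+1}=2g_{a+1}+y(y^a-1)^2 .$$

Iterate these identities. ∎

The next lemma is a form of the inequality $\log W\le W-1$ for a monomial $W$ with large exponents. The natural proof takes repeated square roots of $W$. These are not monomials, so we imitate each of them by a monomial times a polynomial of bounded degree.

Let $p_N(y)=\sum_{r=1}^N(-1)^{r-1}(y-1)^r/r$ be the Taylor polynomial of the natural logarithm at $1$.

**LEMMA 2.** *For every odd $N$ there are $\kappa,\eta>0$ with the following property. Put $\lambda(y)=p_N(y)-\kappa(y-1)^{N+1}$. For all integers $b_1,\dots,b_k\ge0$ and all real $\gamma$ there is an identity*

$$e^{-\gamma}\prod_j y_j^{b_j}\bigl(1-\kappa_j(y_j-1)^{N+1}\bigr)-1+\gamma-\sum_j b_j\lambda(y_j)=Q+\sum_{J\subseteq\{1,\dots,k\}}s_J\prod_{j\in J}\bigl(\eta^2-(y_j-1)^2\bigr).$$

*Here $0\le\kappa_j\le\kappa$, and $Q$ has degree at most $k(N+1)$ and is nonnegative on $[1-\eta,1+\eta]^k$. Each $s_J$ is a sum of squares of polynomials in which the exponents of $y_j$ have the form $\lfloor b_j/2^i\rfloor+h$, with $i\ge0$ and $0\le h\le N+1$.*

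*Proof.* Write $\delta=y-1$, $T_\theta=\sum_{r=0}^N\binom\theta r\delta^r$ and $\omega(\mu)=\kappa\mu/(1+\mu)$. For $\mu=a+\theta\ge0$, with $a$ an integer and $0\le\theta<1$, put

$$G_\mu(y)=y^a\bigl(T_\theta-\omega(\mu)\delta^{N+1}\bigr).$$

Let $2\theta=\epsilon+\theta'$ with $\epsilon\in\{0,1\}$ and $0\le\theta'<1$. Then $G_{2\mu}-G_\mu^2=y^{2a}Q_\mu$, where

$$Q_\mu=\bigl(y^\epsilon T_{\theta'}-T_\theta^2\bigr)+\delta^{N+1}\bigl(2\omega(\mu)T_\theta-\omega(2\mu)y^\epsilon-\omega(\mu)^2\delta^{N+1}\bigr).$$

Put $\nu=\min(\mu,1)$. The first bracket is divisible by $\delta^{N+1}$, since both of its terms agree with $y^{2\theta}$ to order $N$. Its coefficients are $O(\nu^2)$. This is trivial for $\mu\ge1/2$. For $\mu<1/2$ it follows from $\epsilon=0$, $\theta'=2\mu$ and $T_\mu=1+\mu p_N+O(\mu^2)$.

The same two cases show that, for $|\delta|\le1$, the second bracket equals

$$2\omega(\mu)-\omega(2\mu)+O\bigl((\kappa+\kappa^2)\nu^2|\delta|\bigr).$$

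Moreover $2\omega(\mu)-\omega(2\mu)=2\kappa\mu^2/((1+\mu)(1+2\mu))\ge\kappa\nu^2/3$. Since $N+1$ is even,

$$Q_\mu\ge\delta^{N+1}\nu^2\bigl(\kappa/3-c-c(\kappa+\kappa^2)|\delta|\bigr)$$

with a constant $c>0$ depending only on $N$. Choose $\kappa=6c$, and then $\eta$ small. Now $Q_\mu\ge0$ for $|\delta|\le\eta$ and all $\mu$. By the Markov–Lukács theorem, $Q_\mu=s+(\eta^2-\delta^2)s'$, where $s,s'$ are sums of squares of polynomials of degree at most $N+1$.

Define

$$H_i=e^{-\gamma/2^i}\prod_jG_{b_j/2^i}(y_j).$$

Then $H_0$ is the first term on the left side of the required identity, with $\kappa_j=\omega(b_j)$. We have

$$2^i(H_i-1)-2^{i+1}(H_{i+1}-1)=2^i\bigl[(H_i-H_{i+1}^2)+(H_{i+1}-1)^2\bigr].\tag{4}$$

In each factor of $H_i$ substitute $G_{2\mu}=G_\mu^2+y^{2a}Q_\mu$, and expand the product. This writes the right side of (4) in the form required of the sum over $J$.

In particular, on the box $[1-\eta,1+\eta]^k$ the sequence $2^i(H_i-1)$ is nonincreasing. Its limit is $\sum_j b_j\lambda(y_j)-\gamma$, because $G_\mu=1+\mu\lambda+O(\mu^2)$ as $\mu\to0$. Take $l$ with $2^l>\max_j b_j$ and put

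$$Q=2^l(H_l-1)+\gamma-\sum_j b_j\lambda(y_j).$$

This polynomial has degree at most $k(N+1)$ and is nonnegative on the box. Summing (4) over $i<l$ finishes the proof. ∎

## 3. Approximate Logarithms in Ordered Fields

Let $R$ be the ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$, with its exponential function. In ordered extensions of $R$, the words *finite*, *infinite* and *infinitesimal* refer to comparison with $\mathbb R$. The letter $N$ always denotes an ordinary positive integer.

For a positive element $Y$ of a real closed extension of $R$, put

$$\ell_N(Y)=\begin{cases}-N,& Y\text{ infinitesimal},\\ p_N(Y)+|Y-1|^N,& Y-1\text{ infinitesimal},\\ Y^{1/N},& Y\text{ infinite}.\end{cases}$$

In the remaining cases $\ell_N(Y)$ is undefined. This quantity is nonincreasing in $N$, and serves as an upper estimate for the logarithm.

**LEMMA 3.** *Let $F\supseteq R$ be real closed, $u\in F^h$ and $y\in F_{>0}^h$. Suppose that*

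$$q\cdot u+c\le\ell_N(e^cy^q)\tag{5}$$

*for all $q\in\mathbb Z^h$, $c\in R$ and $N$ for which the right side is defined. Then every finite system of polynomial equations and inequalities over $R$ satisfied by $(u,y)$ has a solution $(u',\exp u')$ with $u'\in R^h$.*

Taylor inequalities as axioms for exponentiation go back to Dahn and Wolter [10]; see [16] for recent progress. Ax's theorem is combined with lifting from residue fields by Berarducci and Gallinaro [5], and our argument uses these ideas too.

Let $T_{\rm an}$ be the theory of the real field with restricted analytic functions. It is o-minimal and polynomially bounded, and its models carry $\exp$ on their finite elements. Besides cell decomposition [11], we use three published results.

**(A)** [12] Let $\mathcal O\supseteq\mathbb R$ be a convex subring, with maximal ideal $\mathfrak p$, of a model of $T_{\rm an}$. If $K_0$ is maximal among the elementary substructures contained in $\mathcal O$, then $\mathcal O=K_0\oplus\mathfrak p$.

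**(B)** [13, §4], extending work of Ressayre. Let $K$ be a model of $T_{\rm an}$. Let $E:(K,+)\to(K_{>0},\cdot)$ be an increasing isomorphism that equals $\exp$ on $[-1,1]$ and satisfies $E(a)>a^N$ for $a>N^2$. Then $(K,E)$ is a model of the theory of the real field with restricted analytic functions and $\exp$. That theory is model complete.

**(C)** [3, Theorem 3] Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $L_0$. Suppose $y_i\ne0$ and $Dy_i=y_iDu_i$ for $i\le s$ and $D\in\Delta$. If the $u_i$ are linearly independent over $\mathbb Q$ modulo $L_0$, then $\operatorname{trdeg}_{L_0}L_0(u,y)\ge s+\operatorname{rank}(Du_i)$.

The proof of Lemma 3 rests on the following statement.

**LEMMA 4.** *Let $K$ be an elementary extension of $R$ as a model of $T_{\rm an}$. Let $\mathcal O\supseteq\mathbb R$ be a convex subring of $K$ with maximal ideal $\mathfrak p\ne0$. Let $\xi=(u,y)\in K^{2s}$, where the $u_i$ are infinitesimal, $y_i-\exp u_i\in\mathfrak p$, and no nontrivial rational combination of the $u_i$ lies in $R+\mathfrak p$. Then every subset $S$ of $K^{2s}$ that is semialgebraic over $R$ and contains $\xi$ contains a point $(u',\exp u')$ with all $|u'_i|\le1$.*

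*Proof.* By (A), choose elementary substructures $R_0\subseteq R$ and $K_0\supseteq R_0$ with $\mathcal O\cap R=R_0\oplus(\mathfrak p\cap R)$ and $\mathcal O=K_0\oplus\mathfrak p$. Let $\bar\xi=(\bar u,\bar y)\in K_0^{2s}$ be congruent to $\xi$ modulo $\mathfrak p$. Then $\bar y=\exp\bar u$, and $q\cdot\bar u\notin R_0$ for every nonzero rational vector $q$.

Let $\bar\tau$ be a subtuple of $\bar\xi$, of length $w$, that is a transcendence basis of $L=R_0(\bar\xi)$ over $R_0$. Let $\tau$ be the corresponding subtuple of $\xi$. We have $\bar\xi=\varphi(\bar\tau)$ for a map $\varphi$ that is semialgebraic over $R_0$ and $C^1$ near $\bar\tau$. Put $g(u,y)=y-\exp u$.

*Step 1: the Jacobian $M$ of $g\circ\varphi$ at $\bar\tau$ has rank $s$.* The entries of $\varphi'(\bar\tau)$ and of $M$ lie in $L$. The $R_0$-derivations of $L$ correspond to the vectors $v\in L^w$ by $D\bar\xi=\varphi'(\bar\tau)v$. Let $\Delta$ be the space of those with $D\bar y_i=\bar y_iD\bar u_i$ for all $i$. It corresponds to $\ker M$.

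Fix a rational $q\ne0$. The point $\bar\tau$ lies in a $C^1$ cell, defined over $R_0$ and contained in $\{g\circ\varphi=0\}$, on which the differential of $(q\cdot u)\circ\varphi$ vanishes everywhere or nowhere. In the first case $q\cdot\bar u$ would lie in $R_0$. Hence some tangent vector of the cell lies in $\ker M$ and is not annihilated by this differential. By linear algebra, a vector with these two properties exists in $L^w$.

So no $q\cdot\bar u$ is a constant of $\Delta$. Also a member of $\Delta$ is determined by its values on $\bar u$. Now (C) gives $w\ge s+\dim\Delta=s+w-\operatorname{rank}M$, as required.

*Step 2: $S$ stays close to the image of $\varphi$.* Take a nonzero polynomial over $R$ in $w$ variables, and divide it by its coefficient of largest absolute value. Modulo $\mathfrak p$ it becomes a nonzero polynomial over $R_0$, which does not vanish at $\bar\tau$. So its value at $\tau$ is a unit of $\mathcal O$, and its sign is constant on a ball with centre $\bar\tau$ and positive radius in $K_0$. This has two consequences.

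- Every set that is semialgebraic over $R$ and contains $\tau$ contains such a ball.
- The field $R(\tau)$ and its algebraic extensions have the same value group as $R$, since that group is divisible. So an element of $\mathfrak p$ algebraic over $R(\tau)$ is bounded in absolute value by an element of $\mathfrak p\cap R$.

Since $\varphi(\tau)\equiv\xi$ modulo $\mathfrak p$, we obtain $\operatorname{dist}(\varphi(\tau),S)\le\rho$ for some $\rho\in\mathfrak p\cap R$.

Choose semialgebraically over $R$ a point $\psi(\tau',\varepsilon)\in S$ within $\rho+\varepsilon$ of $\varphi(\tau')$, for all $\varepsilon>0$ and all $\tau'$ with $\operatorname{dist}(\varphi(\tau'),S)\le\rho$. By cell decomposition, $\psi$ is continuous on a set $\{\tau'\in\Omega,\ 0<\varepsilon<\varepsilon_0(\tau')\}$. Here $\Omega\ni\tau$ and the continuous function $\varepsilon_0>0$ are semialgebraic over $R$.

Take a closed ball $U\subseteq\Omega$ with centre $\bar\tau$ and positive radius in $K_0$. Fix a positive $\varepsilon\in\mathfrak p$ below the minimum of $\varepsilon_0$ on $U$. We obtain a continuous semialgebraic map $\psi:U\to S$ congruent to $\varphi$ modulo $\mathfrak p$.

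*Step 3.* Apply Step 1 and the implicit function theorem in $K_0$. They give a closed ball $V$ about $0$, of positive radius in $K_0$, and a continuous definable map $\chi:V\to U$ with $g\circ\varphi\circ\chi=\mathrm{id}$. We may assume that the $u$-coordinates of $\varphi\circ\chi$ lie in $[-1/2,1/2]$. These statements remain true in $K$.

The continuous definable map $v\mapsto v-g(\psi(\chi(v)))$ sends $V$ into $\mathfrak p^s\subseteq V$. Brouwer's theorem for definable maps is a first-order scheme, so it holds in $K$. At a fixed point $v$, the point $\psi(\chi(v))\in S$ is a zero of $g$. ∎

*Proof of Lemma 3.* Let $a=q\cdot u+c$ and $Y=e^cy^q$ with $q$ integral. If $Y$ is infinite, then (5) applied to $\pm a$ gives $N<a<Y^{1/N}$ for all $N$. The case of infinitesimal $Y$ is symmetric. Otherwise $Y=e^r(1+\delta)$ with $r$ real and $\delta$ infinitesimal. Then (5) applied to $\pm(a-r)$ gives $a-r=p_N(1+\delta)+O(|\delta|^N)$ for all $N$.

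In all cases $a$ and $Y-1$ have the same sign. So $E(q\cdot u+c)=e^cy^q$ is a well-defined increasing homomorphism on $\mathcal A=R+\sum_i\mathbb Qu_i$, and it extends $\exp$ on $R$. It satisfies

$$E(a)>a^N\quad\text{for all $N$ and all positive infinite } a.\tag{6}$$

*The finite part.* Let $K$ be an $|F|^+$-saturated elementary extension of $R$ as a model of $T_{\rm an}$. Consider embeddings $\iota:F\to K$ of ordered fields over $R$. By quantifier elimination for real closed fields, they exist, and every such embedding of an intermediate field extends to $F$.

Let $\mathcal A_0$ consist of the $a\in\mathcal A$ that differ infinitesimally from some $c\in R$. On $\mathcal A_0$ define the error

$$\varepsilon_\iota(a)=\log\iota E(a-c)-\iota(a-c).$$

It does not depend on $c$, is $\mathbb Q$-linear, and vanishes on $R$. By the Taylor estimate above,

$$|\varepsilon_\iota(a)|\le|\iota a-c|^N\quad\text{for all $N$, whenever $c\in R$ and $a-c$ is infinitesimal}.\tag{7}$$

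We claim that $\varepsilon_\iota=0$ for some $\iota$. Suppose not, and put

$$\mathfrak p_\iota=\{z\in K:\ |z|^N\le|\varepsilon_\iota(a)|\text{ for some }N\text{ and }a\},\qquad \mathcal B_\iota=\{a\in\mathcal A_0:\ \iota a\in R+\mathfrak p_\iota\}.$$

The space $\mathcal A_0/R$ is finite-dimensional. So $\mathfrak p_\iota$ is the nonzero maximal ideal of the convex subring $\{z:|z|^N<1/\varepsilon\text{ for all }N\}$, where $\varepsilon$ is the largest absolute error on a basis. The sets $\iota^{-1}(\mathfrak p_\iota)$ are convex subgroups of $F$. Therefore any two of the spaces $\mathcal B_\iota$ are comparable by inclusion.

Choose $\iota$ with $\dim\mathcal B_\iota/R$ least. Take a basis $a_1,\dots,a_r$ of $\mathcal A_0/R$, consisting of infinitesimals, such that $a_{s+1},\dots,a_r$ span $\mathcal B_\iota/R$. Lemma 4 applies to $(\iota a_i,\iota E(a_i))_{i\le s}$. By saturation, some point on the graph of $\exp$ satisfies the same polynomial sign conditions over $R$. This gives an embedding $\iota'$ with $\varepsilon_{\iota'}(a_i)=0$ for $i\le s$.

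The largest of the numbers $|\varepsilon_{\iota'}(a_i)|$ is positive, so it occurs at some $i>s$. If this $a_i$ belonged to $\mathcal B_{\iota'}$, then $|\iota'a_i-c|^N\le|\varepsilon_{\iota'}(a_i)|$ for some $c\in R$ and $N$. That contradicts (7) with exponent $N+1$. Hence $\mathcal B_{\iota'}$ is strictly contained in $\mathcal B_\iota$, contrary to the choice of $\iota$. The claim follows.

*The infinite part.* We now regard $F$ as a subfield of $K$, with $E=\exp$ on the finite elements of $\mathcal A$. Adjoin all finite elements $o\in K$ to $\mathcal A$ by setting $E(a+o)=E(a)\exp o$. Call $(K,\mathcal A,E)$ *admissible* if $\mathcal A$ is a $\mathbb Q$-space containing all finite elements, $E$ is a homomorphism equal to $\exp$ on them, and (6) holds. Such an $E$ is increasing. Admissibility persists in an elementary extension of $K$ once the new finite elements are adjoined.

Suppose that $b$ and $z>0$ in such an extension satisfy, for each $a\in\mathcal A$, one of the two systems

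$$N<a+b<(E(a)z)^{1/N}\ \ \text{for all }N,\qquad N<-(a+b)<(E(a)z)^{-1/N}\ \ \text{for all }N.$$

Then $E(b)=z$ defines an admissible extension. We show that any $b\in K\setminus\mathcal A$ has such a partner $z$, and any $z\in K_{>0}\setminus E(\mathcal A)$ has such a partner $b$. The given element determines which system to use for each $a$. By compactness it suffices to treat finitely many $a$ and one $N$. We may translate $(b,z)$ by $(a_0,E(a_0))$ with $a_0\in\mathcal A$, and we may replace it by $(-b,1/z)$.

- If $b$ is given, arrange that $b$ is the least of the numbers $|a+b|$. It is infinite, and each $a$ satisfies $a\ge0$ or $a\le-2b$. By (6), $z=b^{N+1}$ works.
- If $z$ is given, arrange that $z$ is the least of the numbers $\max(E(a)z,1/(E(a)z))$. It is infinite, and each $a$ satisfies $a\ge0$ or $E(-a)\ge z^2$. By (6), $b=N+1$ works.

Taking the union of an elementary chain, we reach an admissible triple in which $E$ is a bijection $K\to K_{>0}$. By (B), $(K,E)$ is an elementary extension of $(R,\exp)$. The given system has the solution $(u,E(u))$ in $K$, so it has a solution of this form in $R$. ∎

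## 4. The Constrained Problem

*Proof of Theorem 2.* (Sufficiency). At a feasible point with $f_0<0$, the left side of (3) would be nonpositive and the right side positive.

(Necessity). Fix $n\le t$ and $m\le t$. Suppose that for every $k$ there is an instance in which $f_0\ge0$ on the feasible set, but (3) has no solution with $B=Z_k^n$ and $r\le k$. Take the ultraproduct of these instances. It has coefficients in $R$ and at most $t$ exponent vectors, whose coordinates are nonstandard integers. Again $f_0\ge0$ on its feasible set.

Recall that an object is *internal* if it is represented by a sequence of ordinary objects. The sets $Z_k$, $k\in\mathbb N$, are now internal. Their union $\mathcal Z$ is a ring closed under integer division.

Let $\mathcal P$ be the ring of internal Laurent polynomials with exponents in $Z_k^n$ for some $k\in\mathbb N$. Let $T$ be the union of the internal cones $\Sigma(Z_k^n)$, $k\in\mathbb N$. The set $T$ contains all squares of $\mathcal P$ and is closed under sums and products. There is no identity (3) with all $s_I\in T$, for by Łoś's theorem it would give an excluded identity in almost every instance.

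By the formal Positivstellensatz [7, §4.4], there is a homomorphism from $\mathcal P$ to a real closed field $F$ under which

$$T\ge0,\qquad f_1,\dots,f_m\ge0,\qquad f_0<0.$$

It embeds $R$ in $F$. From now on, inequalities between elements of $\mathcal P$ refer to their images. Monomials are units, so their images are nonzero. After changing the signs of some variables we may assume that all $x_i>0$. Then $x^v>0$ for every $v\in\mathcal Z^n$, because $x^v$ is a square times a product of variables.

*Step 1: consequences of the short certificates.* Call $y=e^cx^v$, with $c\in R$ and $v\in\mathcal Z^n$, a *term*. For $b\in\mathcal Z$ put $y^b=e^{bc}x^{bv}$.

Lemmas 1 and 2 hold for nonstandard exponents by Łoś's theorem. If the exponents lie in $\mathcal Z$ and terms are substituted for the variables, the sums of squares in these lemmas belong to $T$. Indeed, if $b\in Z_k$, then all the numbers $\lfloor b/2^i\rfloor$ lie in $Z_{k+1}$.

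Lemma 1, applied to $y$ and to $1/y$, shows that

$$y^b\le1\iff y\le1\qquad(b\in\mathcal Z,\ b\ge1).\tag{8}$$

Next let $w_j$ be finitely many terms with $w_j-1$ infinitesimal, and let $N$ be odd. In Lemma 2 the polynomial $Q$ has finite degree, so by Tarski's principle it is nonnegative on the box in $F$ as well. The factors $1-\kappa_j(w_j-1)^{N+1}$ lie in $(0,1]$. Hence, for all $\beta\in R$ and all nonnegative $b_j\in\mathcal Z$,

$$\sum_jb_j\lambda(w_j)\le\beta+e^{-\beta}\prod_jw_j^{b_j}-1.\tag{9}$$

*Step 2: construction of logarithms.* Let $\Gamma$ be the group generated by $A$. We claim that there is a vector $\sigma$, with $n$ coordinates in a real closed extension of $F$, such that

$$v\cdot\sigma+c\le\ell_N(e^cx^v)\tag{10}$$

for all $v\in\Gamma$, $c\in R$ and $N$ for which the right side is defined.

By compactness, it suffices to solve finitely many of these linear inequalities in $F$, with one odd $N$. By Farkas's lemma, it suffices to consider a minimal positive relation $\sum_{j=1}^kb_jv_j=0$ among their vectors. Its coefficients may be taken to be absolute values of minors, so $b_j\in\mathcal Z$. Put $y_j=e^{c_j}x^{v_j}$ and $\gamma=\sum_jb_jc_j$, so that $\prod_jy_j^{b_j}=e^\gamma$. We must prove

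$$\gamma\le\sum_jb_j\ell_N(y_j).\tag{11}$$

Split the indices into sets $I_0,I_1,I_\infty$ according as $y_j$ is infinitesimal, infinitesimally close to $1$, or infinite. For $j\in I_1$ put $w_j=1/y_j$. Then $\lambda(w_j)=-p_N(y_j)+O(|y_j-1|^{N+1})\ge-\ell_N(y_j)$. With

$$\beta=-\gamma-N\sum_{j\in I_0}b_j,$$

inequality (11) will therefore follow from

$$\sum_{j\in I_1}b_j\lambda(w_j)\le\beta+\sum_{j\in I_\infty}b_jy_j^{1/N}.\tag{12}$$

For $j\in I_0$, (8) gives $y_j^{b_j}\le e^{-Nb_j}$. Hence

$$e^{-\beta}\prod_{j\in I_1}w_j^{b_j}\le\prod_{j\in I_\infty}y_j^{b_j}.\tag{13}$$

If $I_\infty$ is empty, then (12) follows from (9) and (13).

Otherwise, let $Y^b$ be the largest of the powers $y_j^{b_j}$, $j\in I_\infty$, with $(Y,b)$ one of the pairs $(y_j,b_j)$. The right side of (13) is at most $Y^{kb}$. Put $M=2Nk$. For $j\in I_1$ write $b_j=Mbq_j+r_j$ with $0\le r_j<Mb$, and consider the term

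$$W=e^{-\beta/(Mb)}\prod_{j\in I_1}w_j^{q_j}.$$

Since $y_j\le2$ for $j\in I_1$, (8) gives $y_j^{r_j}\le2^{Mb}$. So (13) yields $W^{Mb}\le2^{kMb}Y^{kb}$. Applying (8) to the term $2^{-kM}W^MY^{-k}$, we obtain $W\le2^kY^{1/(2N)}$.

Now use (9) with the exponents $q_j$ and with $\beta/(Mb)$ in place of $\beta$, and multiply by $Mb$. The $\lambda(w_j)$ are infinitesimal, so $\sum_jr_j\lambda(w_j)\le Mb$. Therefore

$$\sum_{j\in I_1}b_j\lambda(w_j)\le\beta+MbW\le\beta+bY^{1/N},$$

where the last step holds because $Y$ is infinite. This proves (12), and with it the claim.

*Step 3: a real counterexample.* Let $v_1,\dots,v_h$ be a basis of $\Gamma$. Put $u_i=v_i\cdot\sigma$ and $y_i=x^{v_i}$. By (10), the hypothesis of Lemma 3 holds.

Each $f_i$ is a Laurent polynomial over $R$ in $y_1,\dots,y_h$, with ordinary integer exponents. Apply Lemma 3 to the inequalities $f_0<0$ and $f_1,\dots,f_m\ge0$, together with the linear equations over $R$ that define the subspace $\{(v_i\cdot s)_i:s\in R^n\}$. We obtain $s\in R^n$ such that the point $(e^{s_1},\dots,e^{s_n})$ is feasible and has $f_0<0$. This contradiction proves Theorem 2. ∎

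*Proof of Theorem 1.* If (2) holds, then $P\ge0$ on the dense set where $P_0\ne0$, and hence everywhere. Conversely, let $P\ge0$ and $P\ne0$. Theorem 2 with $m=0$ gives $SP=P^{2r}+S'$. The right side is nonzero, so $S\ne0$. It lies in $\Sigma(Z_k^n)$ after $k$ is increased by an amount depending only on $t$. The case $P=0$ is trivial. ∎

To exclude $P_0=0$ in (2), it suffices to require that the Gram matrix of $P_0$ have trace one. Finding the multiplier is thus a semidefinite feasibility problem.

## 5. A Quadratic Problem without an Estimation Gap

Let $P=\sum_{a\in A}c_ax^a$ and $B\supseteq A\cup\{0\}$. Introduce variables $z[b]$, $b\in B$, with $z[0]=1$, and consider the problem

$$\text{minimize }\sum_{a\in A}c_az[a]$$

subject to

$$z[a]z[b]=z[a']z[b']\qquad(a+b=a'+b'),\tag{14}$$

$$z[b]\sum_{a\in A}a_ic_az[a]=0\qquad(b\in B,\ i=1,\dots,n).\tag{15}$$

Equations (14) are Shor's redundant constraints. Equations (15) are multiples of the stationarity conditions $g_i:=x_i\,\partial P/\partial x_i=0$. Let $\Psi^*$ be the Lagrangian dual estimate of this quadratic problem.

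**THEOREM 3.** *For every $t$ there is a constant $C$, and for every $A$ a set $B$ with $|B|\le(\log2d)^C$, computable in polynomial time for fixed $t$, with the following property. If $P$ has exponents in $A$ and attains its infimum $P^*$ over $\mathbb T^n$, then $\Psi^*=P^*$.*

The use of stationarity equations follows Nie, Demmel and Sturmfels [19]. The new point is the size of $B$ and its independence of the coefficients.

*Proof.* A minimizer $x$ gives the feasible point $z[b]=x^b$, so $\Psi^*\le P^*$.

The polynomial $P$ has finitely many critical values on $\mathbb T^n$. By Khovanskii's bound on the number of components of the critical set [15], applied after reducing to $n\le t$, their number is bounded in terms of $t$. Let $\pi$ be the monic univariate polynomial with these values as simple roots.

The $g_i$ span a space of dimension at most $t$. Apply Theorem 2 to the objective $-\pi(P)^2$ and the constraints $\pm g_i\ge0$, for $g_i$ in a basis of that space. All exponents involved are sums of boundedly many elements of $A\cup\{0\}$. We obtain

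$$-\pi(P)^{4r}=S'+S\pi(P)^2=s+\sum_ih_ig_i,$$

where $s$ is a sum of squares.

Let $\varepsilon>0$. All roots of $\pi$ are at least $P^*$. So for large $\Lambda$, the univariate polynomial $\zeta-P^*+\varepsilon+\Lambda\pi(\zeta)^{4r}$ is nonnegative. It is therefore a sum of squares, of degree bounded independently of $\varepsilon$. Substituting $\zeta=P$ gives

$$P-P^*+\varepsilon=\sum_jq_j^2+\Lambda\sum_ih_ig_i.$$

The exponents of the $q_j$ and $h_i$ are sums of boundedly many elements of $A\cup\{0\}$ and of the set supplied by Theorem 2. Let $B$ be the set of all such sums.

Replace each monomial $x^b$ in $P,q_j,h_i,g_i$ by $z[b]$. The difference of the two sides becomes a quadratic polynomial in $z$ that vanishes under $z[b]=x^b$. It is therefore a linear combination of the equations (14). So for suitable multipliers the Lagrange function equals $P^*-\varepsilon$ plus a sum of squares. Hence $\Psi^*\ge P^*-\varepsilon$. ∎

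## 6. The Logarithm Is Necessary

Without a multiplier, certificates of bounded size were already excluded in [4, Theorem 1.5]. A multiplier does not change this.

**THEOREM 4.** *Let $d$ be even and $P=x^d-dx+d-1$. If (2) holds for a set $B\subset\mathbb Z$, then $|B|\ge\log_6d-1$.*

*Proof.* Introduce real unknowns $\beta_b$ $(b\in B)$, $\alpha_1$ and $\alpha_d$, and put $\alpha_0=0$. Impose the equation

$$\beta_b+\beta_{b'}+\alpha_j=\beta_c+\beta_{c'}+\alpha_{j'}$$

whenever $b+b'+j=c+c'+j'$ with $j,j'\in\{0,1,d\}$. The true exponents form one solution. For any solution, identity (2) remains valid on $x>0$ when $x^b$ is replaced by $x^{\beta_b}$ in the squared polynomials and $x^j$ by $x^{\alpha_j}$ in $P$.

For solutions near the true one, the new multiplier is a nonzero analytic function. Hence $x^{\alpha_d}-dx^{\alpha_1}+d-1\ge0$ for $x>0$. This function vanishes at $x=1$, so $\alpha_d=d\alpha_1$. By linearity, this equation holds for all solutions.

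In each equation of the system, the absolute values of the coefficients sum to at most $6$. By Cramer's rule, the solution space is spanned by integer vectors with entries at most $6^{|B|+1}$ in absolute value. One of them has $\alpha_1\ne0$, and so $d\le6^{|B|+1}$. ∎

## 7. Final Remarks

For a fixed number of terms, the number of monomials needed in Artin's theorem lies, in the worst case, between a constant multiple of $\log d$ and a power of $\log d$. The proof gives no value for $C(t)$. It leaves open whether the bound can be put in the form $c(t)(\log d)^{O(1)}$ with an absolute exponent.

The reduction in Section 1 is to exact semidefinite feasibility, which is not known to be solvable in polynomial time. We do not claim a polynomial-time algorithm for (1).

The semidefinite programs in Theorems 1–3 contain products of the coefficients of the problem with unknown multipliers. One cannot instead describe the nonnegative polynomials with a given support as the projection of a fixed spectrahedron. This fails already for the 15 monomials $x_i^2x_j^2$ in five variables [8].
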